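\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\vec{s}}
\newcommand{\flow}{\vec{f}}
\newcommand{\link}{\vec{h}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cng}{\mathrm{cong}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\load}{\mathrm{load}}

\begin{document}

\title{Oblivious Target Location for Multi-commodity Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the target location problem for multi-commodity flow (LoMuF) of Liu, Pan and Wang, each commodity has several sources and must be given one target. We ask how much a commodity has to know about the others in order to choose its own target well. We consider undirected $n$-vertex networks, with splittable flows that are routed optimally once the targets are fixed. There are three findings. First, if the commodities are told a single number, the optimum congestion, then they can draw their targets independently so that the expected congestion is $O(\log n\log\log n)$ times the optimum. This is nearly best possible: the ratio $\Omega(\log n/\log\log n)$ is unavoidable on series-parallel networks, even for online algorithms. Second, without that number, the best worst-case ratio is $\sqrt n$ up to logarithmic factors. Third, on any given graph with worst-case capacities, the best ratio of a deterministic rule is the treewidth, again up to logarithmic factors.
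\end{abstract}

\section{Introduction}
Consider several analysis tasks that share a wide-area network. Each task needs data stored at many sites, and must gather the data at one site before it can run. Liu, Pan and Wang \cite{LPW} modeled the choice of these sites as the target location problem for multi-commodity flow, LoMuF for short. Given the sources of every commodity, one target per commodity is to be located so as to maximize the concurrent flow or, equivalently, to minimize the congestion.

Such tasks often belong to different users. A user knows the network and the whereabouts of her own data, but not the data of the others. One might expect this to be a serious handicap, because the commodities compete for the same edges. Yet neither of the two algorithms for undirected networks in \cite{LPW} looks at more than one commodity at a time. The first sends each commodity to a weighted median of its sources, and is exactly optimal on trees. The second sends each commodity to its heaviest source. On general graphs it has ratio $\max\{\theta-1,1\}$, where $\theta$ is the largest number of sources of a commodity, so its guarantee can be as weak as $n-1$.

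Thus coordination among the commodities is worth nothing on trees. This paper asks what it is worth on other networks.
\begin{quote}
\emph{How good can the targets be if each commodity chooses its own, without seeing the other commodities?}
\end{quote}
We call such a way of choosing an \emph{oblivious rule}. Only the choice of targets is oblivious. As in \cite{LPW}, the chosen targets are evaluated by the best splittable flow that serves them. The \emph{ratio} of a rule is its expected congestion divided by the optimum congestion $\OPT$, in the worst case over the commodities.

\subsection{Results and Discussion}
The answer depends on whether the rule is randomized, and on whether it is \emph{informed}, that is, told the value $\OPT$. All networks are undirected. Our rules run in polynomial time, and our lower bounds need no complexity assumption.
\begin{enumerate}
\item Every network has an informed randomized rule with ratio $O(\log n\log\log n)$ (Theorem \ref{thm:main}).

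This is the main result. An upper bound on $\OPT$ that is accurate within a constant factor serves equally well. Likewise, if the users know only that their workload can be placed within the capacities, then independent choices give expected congestion $O(\log n\log\log n)$.

\item There are series-parallel networks on which every informed randomized rule has ratio $\Omega(\log n/\log\log n)$ (Theorem \ref{thm:online}).

So the first result is tight up to a factor $O((\log\log n)^2)$, and the exactness on trees is lost already at treewidth two. The bound even holds for online algorithms, which see all earlier commodities and were asked about in \cite{LPW}. In terms of $\theta$ the bound is $(\theta-1)/4$. As a function of $\theta$, the heaviest-source rule is therefore within a factor $4$ of the best online algorithm.

\item For uninformed randomized rules, the best worst-case ratio is $\Omega(\sqrt n)$ and $O(\sqrt n\log n\log\log n)$ (Theorems \ref{thm:sqrtlower} and \ref{thm:sqrtupper}).

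Announcing one number thus reduces the ratio from polynomial to nearly logarithmic.

\item Every network of treewidth $\omega$ has an uninformed deterministic rule with ratio $O(\omega\log n)$. Every connected graph of treewidth $\omega\ge2$ has capacities under which all deterministic rules, informed or not, have ratio $\Omega(\omega/\log\omega)$ (Theorems \ref{thm:twlower} and \ref{thm:twupper}).

This determines, graph by graph and up to logarithmic factors, how far the deterministic tree algorithm of \cite{LPW} can be extended.
\end{enumerate}

The main difficulty is that a single vertex must absorb a whole commodity. Applying the median rule in a random decomposition tree keeps the \emph{expected load of each edge} small. However, every outcome may send a large commodity to a poorly connected vertex, and the third result shows that no uninformed rule escapes a polynomial loss. Our informed rule combines two decompositions. A Gomory--Hu tree tells which vertices are able to absorb the commodity. A random hierarchy of clusters, built to be compatible with that tree, selects one of them near the bulk of the supply.

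\subsection{Related Work}
To our knowledge, the two algorithms of \cite{LPW} give the only earlier guarantees for oblivious rules for undirected LoMuF. When the whole instance is known, related placement problems can be approximated by rounding linear programs, as Bansal et al.\ \cite{BLNZ} do for tree-shaped workloads. Online routing algorithms, such as that of Aspnes et al.\ \cite{AAFPW}, consult the current load of every edge. Neither kind of information is available to an oblivious rule.

In oblivious routing the endpoints are given and only the paths are chosen. R\"acke \cite{R02,R08} obtained the ratio $O(\log n)$, which is optimal \cite{BL,MMVW}. The work closest in spirit to ours concerns data management. Maggs et al.\ \cite{MMVW} place shared objects on a tree one at a time, and \cite{MMVW,R02} simulate tree strategies on other networks by giving the tree nodes random hosts. In that setting objects may be copied and moved. In ours, one fixed vertex receives a commodity whose size may far exceed the capacity of most hosts.

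Several of our tools are borrowed. The passage from edge lengths to congestion in Lemma \ref{le:distribution} is R\"acke's \cite{R08}. Lemma \ref{le:split} is a form of the region growing of Seymour \cite{Sey} and Even et al.\ \cite{ENRS}. Guruganesh, Sanit\`a and Swamy \cite{GSS} showed, for $k$-route cuts, that this technique tolerates a different set of exceptional edges for each pair of vertices. Paying for exceptional edges with the connectivity of the terminals also appears in the work on $k$-route cuts \cite{BC,GSS}. Our hierarchy has to handle all connectivity values at once, and to respect a Gomory--Hu tree \cite{GH}. The lower bound of Theorem \ref{thm:online} uses a variant of the diamond graphs of Imase and Waxman \cite{IW}.

\section{Preliminaries and Problem Statement}
This section fixes the notation, collects four elementary lemmas, and defines oblivious rules.

\subsection{Preliminaries}
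A network is a connected simple undirected graph $G=(V,E,c)$ with $n\ge2$ vertices and positive rational capacities. For disjoint $U,U'\subseteq V$, let $c(U,U')$ be the total capacity of the edges between them, and let $c(U)=c(U,V\setminus U)$. After the edges are oriented arbitrarily, a flow is a vector $\flow\in\real^E$. It satisfies a demand vector $\vec d\in\real^V$ if its net inflow at each vertex $v$ is $\vec d(v)$. We define
$$\cng(\vec d_1,\dots,\vec d_k)=\min\ \max_{e\in E}\ \frac{1}{c(e)}\sum_{i}|\flow_i(e)|,$$
where the minimum is over flows $\flow_i$ satisfying $\vec d_i$. This is the reciprocal of the maximum concurrent flow value.

A supply vector is a non-positive vector $\supp\in\real^V$, and its sources are the vertices with non-zero entries. Its \emph{mass} is $m=\sum_v|\supp(v)|$, and its \emph{distribution} is $\mu(U)=\sum_{v\in U}|\supp(v)|/m$. The demand vector $\supp\circ v$ is obtained by adding $m$ to the entry at $v$. It asks that the whole supply be sent to the target $v$. For supply vectors $\supp_1,\dots,\supp_k$, with masses $m_i$ and distributions $\mu_i$, the optimum of LoMuF is
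$$\OPT=\min_{u_1,\dots,u_k\in V}\cng(\supp_1\circ u_1,\dots,\supp_k\circ u_k).$$
A commodity with one source can stay there at no cost. We therefore assume that each commodity has at least two sources.

A set $U\subseteq V$ \emph{obstructs} $(\supp,u)$ if the side of the cut $(U,V\setminus U)$ that does not contain $u$ holds at least half of the mass of $\supp$. Targets $u_1,\dots,u_k$ are called \emph{$B$-light} if for every $U\subseteq V$,
$$\sum_{i:\ U\text{ obstructs }(\supp_i,u_i)}m_i\le 2B\,c(U).$$

\begin{lemma}\label{le:light}
If $\cng(\supp_1\circ u_1,\dots,\supp_k\circ u_k)\le B$, then $u_1,\dots,u_k$ are $B$-light.
\end{lemma}
\begin{proof}
If $U$ obstructs $(\supp_i,u_i)$, then commodity $i$ sends at least $m_i/2$ units across the cut.
\end{proof}

Let $\kappa(x,y)$ be the capacity of a minimum cut between $x$ and $y$, with $\kappa(x,x)=\infty$. We often use the inequality $\kappa(x,z)\ge\min\{\kappa(x,y),\kappa(y,z)\}$. Fix a Gomory--Hu tree $T$ of $G$, which can be computed in polynomial time \cite{GH}. It is a tree on $V$ in which deleting any edge $xy$ splits $V$ into a minimum $x$--$y$ cut of $G$. We call this cut the cut of the tree edge, and $\kappa(x,y)$ its capacity. For any two distinct vertices, $\kappa$ equals the least capacity on the tree path between them.

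A \emph{median} of $\supp$ is a vertex $g$ such that every component $U$ of $T-g$ has $\mu(U)\le1/2$. Every supply vector has a median.

\begin{lemma}\label{le:median}
Let $g$ be a median of $\supp$, and let $u\in V$.
\begin{enumerate}
\item The cut of each edge on the tree path from $u$ to $g$ obstructs $(\supp,u)$.
\item Every subtree $Q$ of $T$ with $\mu(Q)>1/2$ contains $g$.
\item If $\cng(\supp\circ u)\le B$, then $\kappa(u,g)\ge m/(2B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A subtree that avoids $g$ lies in one component of $T-g$, and so holds at most half of the mass. This gives the first two items. For the third, if $u\ne g$, apply Lemma \ref{le:light} to the cut of an edge of least capacity on the path.
\end{proof}

The next lemma concatenates flows without adding up their loads.

\begin{lemma}\label{le:max}
For $1\le t\le r$, let $\link_t$ be a unit flow from $x_{t-1}$ to $x_t$. Then there is a unit flow $\link$ from $x_0$ to $x_r$ with $|\link(e)|\le\max_t|\link_t(e)|$ for all $e\in E$.
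\end{lemma}
\begin{proof}
If $x_0=x_r$, the zero flow serves. Otherwise, give each edge $e$ the capacity $\max_t|\link_t(e)|$. A cut separating $x_0$ from $x_r$ separates some $x_{t-1}$ from $x_t$, so its capacity is at least $1$. Apply the max-flow min-cut theorem.
\end{proof}

We also need a standard form of the Chernoff bound.

\begin{lemma}\label{le:chernoff}
Let $X_1,\dots,X_k$ be independent random vectors in $[0,R]^E$ with $\sum_i\Ex X_i(e)\le M$ for all $e$. Then $\Ex\max_e\sum_iX_i(e)\le 2M+R\ln|E|$.
\end{lemma}
\begin{proof}
Since $\exp(z)\le1+2z$ on $[0,1]$, independence gives $\Ex\exp(\sum_iX_i(e)/R)\le\exp(2M/R)$. Sum over $e$ and use Jensen's inequality.
\end{proof}

\subsection{Oblivious Target Location}
An \emph{oblivious rule} for $G$ assigns to each supply vector a probability distribution on $V$. Given $\supp_1,\dots,\supp_k$, the targets $v_1,\dots,v_k$ are drawn independently from the corresponding distributions. The rule has \emph{ratio} $R$ if for all $k$ and all supply vectors,
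$$\Ex\,\cng(\supp_1\circ v_1,\dots,\supp_k\circ v_k)\le R\cdot\OPT.$$
By Jensen's inequality, the expected concurrent flow value is then at least $1/R$ times the optimum one.

In an \emph{informed} rule, the distribution may also depend on a number $\Lambda$ announced to all commodities, and the ratio is measured with $\Lambda=\OPT$. Other rules are \emph{uninformed}. A rule is \emph{deterministic} if each of its distributions is concentrated on one vertex.

An \emph{online algorithm} receives the supply vectors one at a time, and fixes each target before the next vector arrives. It may remember everything it has seen. Its ratio is defined in the same way, with the flows optimized at the end. Every oblivious rule is an online algorithm.

\section{Lower Bound and Algorithm for Informed Rules}
We first show that a nearly logarithmic loss is unavoidable. We then construct a decomposition of the network, and use it to design a rule that almost matches this bound.

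\subsection{Lower Bound}
\begin{theorem}\label{thm:online}
For every integer $\theta\ge3$, there is a series-parallel network with $n\le(2\theta)^{2\theta}$ vertices on which every randomized online algorithm has ratio at least $(\theta-1)/4=\Omega(\log n/\log\log n)$. This holds even if it is promised that $\OPT=1$ and that every commodity has at most $\theta$ sources.
\end{theorem}
\begin{proof}
We construct a random instance that is hard for every algorithm.

\textbf{Step 1: the network.} Let $D_0$ be a single edge $ab$ of capacity $1$. Obtain $D_{j+1}$ from $D_j$ by replacing each edge with $\theta$ parallel paths of two edges, where each new edge has capacity $\theta^{-j-1}$. The $\theta$ new vertices are the \emph{midpoints} of the replaced edge. Let $t=2(\theta-1)$. The network consists of $D_t$ and one more vertex $z$, joined to $a$ by an edge of capacity $1$. It has $(2\theta)^t+1$ edges, which gives the bound on $n$.

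Replacement preserves the total capacity at each existing vertex. Hence a vertex of $D_t$ that is not in $D_j$ has total incident capacity at most $2\theta^{-j-1}$. Moreover, the part of $D_t$ that replaces an edge of $D_j$ can carry $\theta^{-j}$ units between the ends of that edge.

\textbf{Step 2: the commodities.} Color $z$ and $a$ white, and $b$ black. Given a coloring of $D_j$, extend it to $D_{j+1}$ as follows. The midpoints of a monochromatic edge take its color. The midpoints of a bichromatic edge all take one color, decided by a fresh fair coin. Then $D_j$ has exactly $\theta^j$ bichromatic edges. In particular, the cut between the two colors in the final network has capacity $1$.

The first commodity has one unit at $z$ and one at $a$. It is followed by generations $j=0,\dots,t-1$, in this order. Generation $j$ has one commodity for each bichromatic edge of $D_j$, with $\theta^{-j-1}$ units at each midpoint of that edge.

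Whatever its target, the first commodity fills the edge $za$, so $\OPT\ge1$. Send it to $a$. Send every other commodity to the end of its edge that has the color of its sources. For a commodity of generation $j$, this uses the parts replacing $\theta$ monochromatic edges of $D_{j+1}$. No commodity is created inside such a part, so the parts used by different commodities are edge-disjoint. Hence $\OPT=1$ for every coloring.

\textbf{Step 3: the congestion of an algorithm.} Fix the random bits of the algorithm. The targets it chooses in generation $j$, and the colors of the vertices of $D_j$, depend only on the coins of earlier generations. Call a target in generation $j$ \emph{old} if it is $z$ or a vertex of $D_j$.

For each commodity in a generation, define a bit $Y$. If its target is old, let $Y=1$ exactly when its sources and its target have different colors. Otherwise let $Y=1$ exactly when its sources are white. Conditioned on the earlier generations, each $Y$ is the coin of its commodity or the negation of that coin. So these bits are independent and fair. Let $Z$ be their sum, with weight $\theta^{-j}$ for those of generation $j$. Then $\Ex Z=t/2=\theta-1$ and $\mathrm{Var}\,Z=\frac14\sum_{j<t}\theta^{-j}\le\frac12$. By Chebyshev's inequality,
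$$\Pr[Z<(\theta-1)/2]\le 2/(\theta-1)^2\le1/2.$$

If all targets are old, at least $Z$ units cross the cut between the colors, so the congestion is at least $Z$. If some target in generation $j$ is not old, it receives at least $(\theta-1)\theta^{-j-1}$ units through capacity at most $2\theta^{-j-1}$, so the congestion is at least $(\theta-1)/2$.

The expected congestion is therefore at least $(\theta-1)/4$. This remains true after averaging over the random bits of the algorithm, and hence for some fixed coloring.
\end{proof}

\subsection{A Decomposition of the Network}
A \emph{link} between distinct vertices $x,y$ is a unit flow $\link$ from one to the other such that
\begin{equation}\label{eq:link}
|\link(e)|\le \frac{8\,c(e)}{\kappa(x,y)}\qquad\text{for all }e\in E.
\end{equation}
A scaled maximum flow is a link. The link between a vertex and itself is the zero flow.

For now, fix positive edge lengths $\ell$, and let $W=\sum_ec(e)\ell(e)$. The length of a link $\link$ is $\sum_e\ell(e)|\link(e)|$. Let $\rho(x,y)$ be the least length of a link between $x$ and $y$. A shortest link is acyclic, so $\min_e\ell(e)\le\rho(x,y)\le\sum_e\ell(e)$ for $x\ne y$. We do not assume that $\rho$ satisfies the triangle inequality.

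For non-empty $S\subseteq V$, define
$$\vol(S)=\frac{|S|}{n}W+\sum_{e\text{ inside }S}c(e)\ell(e),\qquad \Phi(S)=\psi(\vol(S)),\qquad \psi(z)=z\ln\frac{nz}{W}.$$
We have $W/n\le\vol(S)\le2W$. On $[W/n,\infty)$, the function $\psi$ is non-negative, increasing and superadditive. Hence, when $S$ is split into non-empty sets $U$ and $S\setminus U$, the \emph{gain} $\Phi(S)-\Phi(U)-\Phi(S\setminus U)$ is non-negative. The gains of any sequence of splits starting from $V$ sum to at most $\Phi(V)=2W\ln(2n)$. Put $L=2\ln\log_2(2n)$.

\begin{lemma}\label{le:split}
If $x,y\in S$ and $\rho(x,y)>\Delta>0$, then there is $U\subset S$ with $x\in U$, $y\notin U$ and
$$c(U,S\setminus U)\le\frac{\kappa(x,y)}8+\frac L\Delta\big(\Phi(S)-\Phi(U)-\Phi(S\setminus U)\big).$$
\end{lemma}
\begin{proof}
\textbf{Step 1: a potential.} Let $\link$ be a shortest link from $x$ to $y$ in $G$. By complementary slackness for minimum-cost flow, there is $p:V\to\real$ with $p(x)=0$ such that for every edge $ab$:
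\begin{itemize}
\item if $\link$ sends a positive amount from $a$ to $b$, then $p(b)-p(a)\ge\ell(ab)$;
\item if $|p(a)-p(b)|>\ell(ab)$, then \eqref{eq:link} is tight on $ab$. Call such an edge \emph{steep}.
\end{itemize}
The first property gives $p(y)=\sum_{ab\in E}|\link(ab)|\,|p(a)-p(b)|\ge\rho(x,y)>\Delta$. So for $t\in[0,\Delta]$, the set $\{v\in V:p(v)\le t\}$ contains $x$ but not $y$. The flow $\link$ crosses its boundary only outward, with total amount $1$. By the second property, the steep edges on this boundary have total capacity at most $\kappa(x,y)/8$.

\textbf{Step 2: choosing $t$.} Let $U_t=\{v\in S:p(v)\le t\}$. Let $N_t$ be the set of non-steep edges $ab$ with $a\in U_t$ and $b\in S\setminus U_t$, and let $\beta(t)$ be their total capacity. Define
$$\sigma(t)=\frac1{\vol(S)}\Big(\vol(U_t)+\sum_{ab\in N_t}c(ab)\,(t-p(a))\Big).$$
For $ab\in N_t$ we have $0\le t-p(a)<p(b)-p(a)\le\ell(ab)$. It follows that $\sigma$ is non-decreasing, and that
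\begin{equation}\label{eq:vol}
\vol(U_t)\le\sigma(t)\vol(S),\qquad \vol(S\setminus U_t)\le(1-\sigma(t))\vol(S).
\end{equation}
In particular, $\frac1{2n}\le\sigma(t)\le1-\frac1{2n}$. At all but finitely many points, $\sigma'(t)=\beta(t)/\vol(S)$. With $H(z)=-z\ln z-(1-z)\ln(1-z)$, we get
$$\int_0^\Delta\frac{\sigma'(t)\,dt}{H(\sigma(t))}\le\int_{1/(2n)}^{1-1/(2n)}\frac{dz}{H(z)}\le2\int_{1/(2n)}^{1/2}\frac{dz}{z\ln(1/z)}=L.$$
So some $t$ satisfies $\beta(t)\le\frac L\Delta\vol(S)H(\sigma(t))$. Finally,
$$\vol(S)H(\sigma(t))=\psi(\vol(S))-\psi(\sigma(t)\vol(S))-\psi((1-\sigma(t))\vol(S)).$$
By \eqref{eq:vol}, this is at most the gain of splitting off $U_t$. Take $U=U_t$.
\end{proof}

For a partition $P$ of $V$, let $P(x)$ be the part containing $x$, and let $\partial P=\sum_{S\in P}c(S)$. Define
$$w_P(x)=\max\{\kappa(x,y):y\notin P(x)\},$$
with $w_P=0$ if $P=\{V\}$. Note that $w_P(x)\le c(P(x))$, and that $w_P$ can only grow when $P$ is refined. Let $\Delta_j=2^{j-1}\min_e\ell(e)$, and let $J$ be the least index with $\Delta_J\ge\sum_e\ell(e)$.

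\begin{lemma}\label{le:hierarchy}
There are partitions $P_0,\dots,P_J$ of $V$ and sets $A_0,\dots,A_J$ of edges of $T$ with the following properties. Here $Q_j$ is the partition of $V$ into the components of $T-A_j$, and $w_j=w_{P_j}$.
\begin{enumerate}
\item $P_0$ consists of singletons, and $P_J=\{V\}$. Each $P_j$ refines $Q_j$, and refines $P_{j+1}$ if $j<J$.
\item If $P_j(x)=P_j(y)$, then $\rho(x,y)\le\Delta_j$.
\item If $Q_j(x)=Q_j(y)$, then $\kappa(x,y)\ge\frac18\min\{w_j(x),w_j(y)\}$.
\item The total capacity of $A_j$ is at most $\partial P_j/8$.
\item $\sum_j\Delta_j\,\partial P_j\le16LW\ln(2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: construction.} Start with $P=\{V\}$ and $A=\emptyset$. In phase $j=J,J-1,\dots,0$, apply the following operations until neither is possible. Then record $P_j=P$ and $A_j=A$.
\begin{itemize}
\item \emph{Length split.} If a part $S$ of $P$ contains $x,y$ with $\rho(x,y)>\Delta_j$, split $S$ by Lemma \ref{le:split} with $\Delta=\Delta_j$.
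\item \emph{Tree split.} Suppose that a component of $T-A$ contains $x,y$ with $\kappa(x,y)<\frac18\min\{w_P(x),w_P(y)\}$. Add to $A$ an edge of capacity $\kappa(x,y)$ on the tree path between them. The component falls into two pieces. Every part of $P$ that meets both pieces is split into its intersections with them.
\end{itemize}
Each operation increases $|P|$ or $|A|$, so there are fewer than $2n$ operations in total. Properties 1--3 follow from the construction and the bounds on $\rho$.

\textbf{Step 2: accounting.} Fix $j$, and consider all operations in phases $J,\dots,j$. For $S\subseteq V$, write $w(S)=\max_{x\in S}w_j(x)$. Splitting a set into $U$ and $U'$ raises the sum of $w$ over the parts of a partition by exactly $\min\{w(U),w(U')\}$. Since $P_j$ refines $Q_j$,
\begin{equation}\label{eq:weights}
\sum_{S\in Q_j}w(S)\le\sum_{S\in P_j}w(S)\le\partial P_j.
\end{equation}

The pair $x,y$ of a length split is separated by $P_j$, so $w_j(x),w_j(y)\ge\kappa(x,y)$. This split therefore raises the sum of $w$ over $P$ by at least $\kappa(x,y)$. By \eqref{eq:weights}, the values $\kappa(x,y)$ of the length splits sum to at most $\partial P_j$.

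The pair $x,y$ of a tree split satisfies $w_j(x),w_j(y)>8\kappa(x,y)$. This split therefore raises the sum of $w$ over the components of $T-A$ by at least $8\kappa(x,y)$. By \eqref{eq:weights}, Property 4 follows.

The edges between different parts of $P_j$ have total capacity $\partial P_j/2$. Those separated by a tree split lie in the cut of the new tree edge. Let $\gamma_i$ be the total gain of the length splits in phase $i$. Lemma \ref{le:split} and the two preceding paragraphs give
$$\frac{\partial P_j}2\le\frac{\partial P_j}8+\frac{\partial P_j}8+L\sum_{i\ge j}\frac{\gamma_i}{\Delta_i}.$$
Hence $\partial P_j\le4L\sum_{i\ge j}\gamma_i/\Delta_i$, and $\sum_j\Delta_j\,\partial P_j\le8L\sum_i\gamma_i\le16LW\ln(2n)$.
\end{proof}

The parts of $P_j$ are called the \emph{clusters} of level $j$. We choose two kinds of representatives, breaking ties by a fixed order on $V$:
\begin{itemize}
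\item $r_j(x)$ maximizes $w_j$ over $P_j(x)$, so in particular $r_0(x)=x$;
\item for $j<J$, $q_j(x)$ maximizes $w_j$ over $P_{j+1}(x)\cap Q_j(x)$.
\end{itemize}
Both depend only on the cluster $P_j(x)$. Both sets contain $x$ and lie in $Q_j(x)$, so Property 3 gives
\begin{equation}\label{eq:rep}
\kappa(x,r_j(x))\ge w_j(x)/8,\qquad\kappa(x,q_j(x))\ge w_j(x)/8.
\end{equation}

A \emph{connector} consists of two vertices, a shortest link between them, and a vertex set called its \emph{witness}. For each level $j<J$, we create connectors of three types:
\begin{enumerate}
\item[(a)] for each cluster $S=P_j(x)$, one between $r_j(x)$ and $r_{j+1}(x)$, with witness $S$;
\item[(b)] for each cluster $S=P_j(x)$, one between $r_j(x)$ and $q_j(x)$, with witness $S$;
\item[(c)] for each tree edge $xy\in A_j$ with $P_{j+1}(x)=P_{j+1}(y)$, one between $q_j(x)$ and $q_j(y)$, whose witness is a side of the cut of $xy$.
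\end{enumerate}
The partitions, representatives and connectors together form a \emph{scheme}. Its load on an edge $e$ is
$$\load(e)=\sum c(U)\,|\link(e)|,$$
where the sum is over all connectors, with $U$ the witness and $\link$ the link. The next lemma removes the dependence on $\ell$.

\begin{lemma}\label{le:distribution}
One can compute in polynomial time a distribution over schemes such that $\Ex\,\load(e)\le\alpha\,c(e)$ for all $e\in E$, where $\alpha=O(\log n\log\log n)$.
\end{lemma}
\begin{proof}
The two ends of a connector of level $j$ lie in one cluster of level $j+1$, so its link has length at most $2\Delta_j$. By Property 4, the witnesses of level $j$ have total cut capacity at most $\frac{17}8\partial P_j$. By Property 5, the scheme built for $\ell$ satisfies
\begin{equation}\label{eq:average}
\sum_e\ell(e)\load(e)\le\alpha_0W,\qquad\text{where }\alpha_0=68L\ln(2n).
\end{equation}

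We now use multiplicative weights, following \cite{R08}. Start with $y(e)=1$ for all $e$. In each round, build the scheme for $\ell(e)=y(e)/c(e)$, and put $z(e)=\load(e)/c(e)$. Give this scheme a probability $\delta$ equal to the smaller of $1/\max_ez(e)$ and the probability not yet assigned. Then multiply each $y(e)$ by $1+\delta z(e)$. Stop when the total probability is $1$.

By \eqref{eq:average}, a round multiplies $\sum_ey(e)$ by at most $1+\delta\alpha_0$. The final sum is thus at most $|E|\exp(\alpha_0)$. Since $1+\delta z(e)\ge2^{\delta z(e)}$, we obtain for every $e$
$$\sum_{\text{rounds}}\delta z(e)\le\alpha:=\log_2|E|+2\alpha_0.$$

Every round but the last adds $1$ to this sum for some $e$, so there are at most $\alpha|E|+1$ rounds. A round needs minimum-cost flows, and a search through at most $n$ sets $U_t$ for each length split. It suffices to evaluate the gains within a constant factor, which affects only the constant in $\alpha$. After the capacities are scaled to integers, a shortest link between $x$ and $y$ can be taken with entries that are multiples of $1/\kappa(x,y)$. Hence all numbers have polynomial length.
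\end{proof}

\subsection{The Rule on General Graphs}
The tree $T$ and the distribution of Lemma \ref{le:distribution} depend only on the network. Each commodity runs Algorithm \ref{alg:main} with its own random bits. The threshold $\tau$ will be specified later.

\begin{algorithm}[H]
\textbf{Input:} a supply vector $\supp$ with distribution $\mu$, a threshold $\tau>0$\\
\textbf{Output:} a target $v\in V$
\begin{algorithmic}[1]
\State Let $g$ be a median of $\supp$, and let $K=\{x\in V:\kappa(x,g)\ge\tau\}$
\State Draw a scheme from the distribution of Lemma \ref{le:distribution}
\State Call a cluster $S$ \emph{stopping} if $K\subseteq S$, or if $S$ meets $K$ and $\mu(S)>1/2$
\State Let $j$ be the lowest level that has a stopping cluster, and let $S$ be that cluster
\If{$K\subseteq S$ and $j\ge1$}
\State Output $q_{j-1}(g)$
\Else
\State Output $r_j(x)$, where $x$ is any vertex of $S$
\EndIf
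\end{algorithmic}
\caption{Choosing the target of one commodity.}\label{alg:main}
\end{algorithm}

The algorithm is well defined. The cluster $V$ is stopping. A level cannot have two stopping clusters, because neither could contain $K$, and so both would hold more than half of the mass. Note also that $K$ is a subtree of $T$, and that the parent of a stopping cluster is stopping.

The next lemma is the heart of the analysis. It leads from an arbitrary target $u\in K$ to the output, using only connectors that are well connected and whose witnesses the commodity has to cross anyway on its way to $u$.

\begin{lemma}\label{le:walk}
Fix a scheme, and let $v$ be the output of Algorithm \ref{alg:main}. For every $u\in K$, there is a walk from $u$ to $v$ along connectors such that
\begin{enumerate}
\item the witness of each connector on the walk obstructs $(\supp,u)$, and
\item each vertex $x$ on the walk satisfies $\kappa(x,g)\ge\tau/8$.
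\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_j\subseteq S_{j+1}\subseteq\dots\subseteq S_J$ be the stopping clusters, indexed by level. Fix $u'\in S_j\cap K$, so that $S_i=P_i(u')$ for $i\ge j$. Let $t\ge j$ be the least level with $u\in S_t$. If $t=0$, then $v=u$ and the trivial walk serves. Assume $t\ge1$. Say that $K$ is \emph{split} at a level if no cluster of that level contains it. We use three facts.

\textbf{Fact 1:} for $i<t$, the cluster $P_i(u)$ obstructs $(\supp,u)$, and $K$ is split at level $i$. Indeed, $P_i(u)$ meets $K$ but is not stopping. So it holds at most half of the mass and does not contain $K$.

\textbf{Fact 2:} for $j\le i<t$, the cluster $S_i$ has $\mu(S_i)>1/2$ and obstructs $(\supp,u)$. Indeed, it is stopping and misses the vertex $u$ of $K$.

\textbf{Fact 3:} if $K$ is split at level $i$ and $x\in K$, then $\kappa(r_i(x),g)$ and $\kappa(q_i(x),g)$ are at least $\tau/8$. Indeed, some $y\in K$ lies outside $P_i(x)$, so $w_i(x)\ge\kappa(x,y)\ge\tau$. Now use \eqref{eq:rep} and $\kappa(x,g)\ge\tau$.

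There are two cases.

\textbf{Case 1: $K\not\subseteq S_t$.} Then $K$ is split at all levels up to $t$, and $v=r_j(u')$. Take the walk
$$u=r_0(u),\ r_1(u),\ \dots,\ r_t(u)=r_t(u'),\ \dots,\ r_j(u')=v.$$
Its connectors have type (a). Their witnesses are the clusters $P_i(u)$ for $i<t$, and $S_i$ for $j\le i<t$. Facts 1--3 give both properties.

\textbf{Case 2: $K\subseteq S_t$.} Begin with the walk
$$u=r_0(u),\ \dots,\ r_{t-1}(u),\ q_{t-1}(u).$$
Its connectors have types (a) and (b), and Fact 1 covers their witnesses.

Next, follow the tree path from $u$ to $g$. It lies in $K$, and hence in $S_t$. Consider an edge $xy$ of this path. If $xy\notin A_{t-1}$, then $q_{t-1}(x)=q_{t-1}(y)$. If $xy\in A_{t-1}$, then these two vertices are joined by a connector of type (c), whose witness obstructs $(\supp,u)$ by Lemma \ref{le:median}(1). In this way we extend the walk to $q_{t-1}(g)$. If $j=t$, this vertex is $v$.

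If $j<t$, then $u\notin S_j$, and so $v=r_j(u')$. The subtree $Q_{t-1}(u')$ contains $S_{t-1}$. By Fact 2 and Lemma \ref{le:median}(2), it contains $g$. Also $P_t(u')=S_t=P_t(g)$. Therefore $q_{t-1}(g)=q_{t-1}(u')$, and we finish with the walk
$$q_{t-1}(u'),\ r_{t-1}(u'),\ \dots,\ r_j(u')=v.$$
Fact 2 covers its witnesses.

Every vertex used in Case 2 has the form $r_i(x)$ or $q_i(x)$ with $x\in K$ and $i<t$. Facts 1 and 3 give the second property.
\end{proof}

We now consider all commodities together. Commodity $i$ runs Algorithm \ref{alg:main} with threshold $\tau_i$. Let $g_i$, $K_i$ and $v_i$ be its median, its set $K$ and its output.

\begin{lemma}\label{le:transfer}
Suppose that $u_1,\dots,u_k$ are $B$-light and that $u_i\in K_i$ for all $i$. Then the expected congestion of sending $m_i$ units from $u_i$ to $v_i$, simultaneously for all $i$, is at most
$$4\alpha B+64\ln|E|\cdot\max_i\frac{m_i}{\tau_i}.$$
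\end{lemma}
\begin{proof}
For each $i$ and each scheme, take the walk of Lemma \ref{le:walk} starting at $u_i$, and apply Lemma \ref{le:max} to its links. This gives a unit flow $\link_i$ from $u_i$ to $v_i$, which we fix as a function of the scheme. Let $X_i(e)=m_i|\link_i(e)|/c(e)$. The vectors $X_i$ are independent, since the commodities draw their schemes independently.

\textbf{Claim 1:} $X_i(e)\le64m_i/\tau_i$.

By Lemma \ref{le:walk}(2), the ends $x,y$ of each connector on the walk satisfy $\kappa(x,y)\ge\tau_i/8$. By \eqref{eq:link}, its link carries at most $64c(e)/\tau_i$ on $e$. Lemma \ref{le:max} gives the same bound for $\link_i$.

\textbf{Claim 2:} $\sum_i\Ex X_i(e)\le2\alpha B$.

The sum depends only on the marginal distributions, so we may compute it as if all commodities drew the same scheme. Fix this scheme. By Lemma \ref{le:walk}(1), $|\link_i(e)|$ is at most the sum of $|\link(e)|$ over the connectors whose witness obstructs $(\supp_i,u_i)$. Exchanging the order of summation and using $B$-lightness, we get
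$$\sum_im_i|\link_i(e)|\le\sum_{\text{connectors}}2B\,c(U)\,|\link(e)|=2B\,\load(e).$$
The claim now follows from Lemma \ref{le:distribution}.

Lemma \ref{le:chernoff} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda\ge\OPT$, and let each commodity $i$ run Algorithm \ref{alg:main} with $\tau_i=m_i/(2\Lambda)$. Then
$$\Ex\,\cng(\supp_1\circ v_1,\dots,\supp_k\circ v_k)\le(1+4\alpha)\OPT+128\Lambda\ln|E|.$$
In particular, every network has a polynomial-time informed oblivious rule with ratio $O(\log n\log\log n)$.
\end{theorem}
\begin{proof}
Let $u_1,\dots,u_k$ be optimum targets. They are $\OPT$-light by Lemma \ref{le:light}. Since $\cng(\supp_i\circ u_i)\le\Lambda$, Lemma \ref{le:median}(3) gives $u_i\in K_i$. To satisfy $\supp_i\circ v_i$, add a flow of $m_i$ units from $u_i$ to $v_i$ to the optimum flow satisfying $\supp_i\circ u_i$. Lemma \ref{le:transfer} bounds the added congestion.
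\end{proof}

\section{Lower Bound and Algorithm for Uninformed Rules}
The number $\Lambda$ tells a commodity how well connected its target has to be. Without it, the commodity faces a dilemma. If it is alone, it should use the best connected vertex. If it has many peers, they should not all go there.

\begin{theorem}\label{thm:sqrtlower}
For every integer $b\ge2$, there is a network with $n=b^2+1$ vertices on which every uninformed oblivious rule has ratio at least $b/4$.
\end{theorem}
\begin{proof}
Take a clique on $b^2$ vertices with unit capacities. Add a hub, joined to each clique vertex by an edge of capacity $b$. Let $\supp$ have one unit at each clique vertex, and let $p$ be the probability that the rule sends $\supp$ to the hub.

\textbf{Case 1: $p\le1/2$.} Let $\supp$ be the only commodity. Choosing the hub shows that $\OPT\le1/b$. A target in the clique receives $b^2-1$ units through capacity $b^2-1+b$, which causes congestion at least $1/2$. So the expected congestion is at least $1/4$.

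\textbf{Case 2: $p>1/2$.} Take $b^2$ copies of $\supp$. Sending them to distinct clique vertices along the clique edges shows that $\OPT\le2$. Under the rule, the hub receives $pb^4$ units in expectation, through capacity $b^3$. So the expected congestion is at least $b/2$.
\end{proof}

Up to logarithmic factors, no network is worse. It is enough for each commodity to guess that the optimum is $\sqrt n$ times what it would be if the commodity were alone. Let $o_i=\min_v\cng(\supp_i\circ v)$. Commodity $i$ can compute this number by linear programming, and $0<o_i\le\OPT$.

\begin{theorem}\label{thm:sqrtupper}
Algorithm \ref{alg:main} with $\tau_i=m_i/(2\sqrt n\,o_i)$ is an uninformed oblivious rule with ratio $O(\sqrt n\log n\log\log n)$.
\end{theorem}
\begin{proof}
Let $u_1,\dots,u_k$ be optimum targets. Call $i$ \emph{displaced} if $u_i\notin K_i$. For displaced $i$, let $u_i'$ be a vertex with $\cng(\supp_i\circ u'_i)=o_i$. For other $i$, let $u_i'=u_i$. By Lemma \ref{le:median}(3), $u_i'\in K_i$ for all $i$.

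\textbf{Claim 1:} the targets $u_1',\dots,u_k'$ are $(1+\sqrt n)\OPT$-light.

Fix $U\subseteq V$, and consider the commodities $i$ such that $U$ obstructs $(\supp_i,u_i')$. By Lemma \ref{le:light}, those that are not displaced have total mass at most $2\OPT\,c(U)$.

Let $i$ be a displaced one. Lemma \ref{le:light}, applied to this commodity alone, gives $m_i\le2o_ic(U)$, that is, $\tau_i\le c(U)/\sqrt n$. Since $u_i\notin K_i$, the tree path from $u_i$ to $g_i$ has an edge of capacity less than $\tau_i$. Charge $m_i$ to this edge. Its cut obstructs $(\supp_i,u_i)$ by Lemma \ref{le:median}(1). The targets $u_1,\dots,u_k$ are $\OPT$-light, so each tree edge is charged at most $2\OPT\,c(U)/\sqrt n$. There are fewer than $n$ tree edges, and the claim follows.

\textbf{Claim 2:} sending $m_i$ units from $u_i$ to $u_i'$, for all $i$, needs congestion $O(\sqrt n\log n)\OPT$.

A cut that separates $u_i$ from $u_i'$ obstructs $(\supp_i,u_i)$ or $(\supp_i,u_i')$. By Claim 1 and Lemma \ref{le:light}, each set $U$ separates total demand at most $2(2+\sqrt n)\OPT\,c(U)$. The flow-cut theorem of \cite{LLR,AR} states that if each $U$ separates pairwise demands of total at most $C\,c(U)$, then these demands can be routed with congestion $O(C\log n)$. This proves the claim.

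Now route commodity $i$ to $u_i$ by the optimum flow, then to $u_i'$ by Claim 2, and then to $v_i$ by Lemma \ref{le:transfer}. In that lemma, $B=(1+\sqrt n)\OPT$ and $m_i/\tau_i\le2\sqrt n\,\OPT$. The three congestions add up to the stated bound.
\end{proof}

\section{Deterministic Rules}
Both rules of \cite{LPW} are deterministic. We show that the quality of deterministic rules is governed by treewidth. Two known properties of treewidth are needed. The first is the balanced separator property \cite{RS}. The second follows from the vertex-capacitated flow-cut theorem of \cite{FHL}; see \cite[Section~3]{Marx}.

\begin{lemma}[\cite{RS,FHL,Marx}]\label{le:tw}
There is an absolute constant $C_0$ such that the following hold for every connected graph of treewidth $\omega$.
\begin{enumerate}
\item For every probability distribution $\mu$ on the vertices, one can delete at most $\omega+1$ vertices so that every remaining component $U$ has $\mu(U)\le1/2$.
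\item If $\omega\ge2$, there is a vertex set $X$ with $|X|\ge\max\{2,\omega/C_0\}$ such that one unit can be sent fractionally between every ordered pair of distinct vertices of $X$, with total flow at most $C_0\,\omega\log\omega$ on the paths containing any one vertex.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:twlower}
Every connected graph of treewidth $\omega\ge2$ has capacities under which every deterministic oblivious rule, informed or not, has ratio $\Omega(\omega/\log\omega)$.
\end{theorem}
\begin{proof}
Take the set $X$ and the flow of Lemma \ref{le:tw}(2). The flow may be assumed rational. Let the capacity of each edge be $1/n$ plus the total flow on it. Then every vertex has incident capacity at most $2C_0\,\omega\log\omega+1$.

Take $|X|$ copies of the supply vector with one unit at each vertex of $X$. Sending them to distinct vertices of $X$ shows that $\OPT\le1$. A deterministic rule sends them all to one vertex. This vertex receives at least $|X|(|X|-1)=\Omega(\omega^2)$ units through its edges.
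\end{proof}

\begin{remark}
On the complete graph with unit capacities, take $X=V$ in this proof. Then $\OPT\le2$, while a deterministic rule has congestion at least $n$. As a function of $n$, the ratio $n-1$ of the heaviest-source rule is therefore within a factor $2$ of the best deterministic ratio.
\end{remark}

For the upper bound we use oblivious routing.

\begin{lemma}[\cite{R08}]\label{le:racke}
For every network, one can compute in polynomial time a distribution of a random $a$--$b$ path $\pi_{ab}$, for all $a,b\in V$, with the following property. If pairwise demands $D(a,b)$ can be routed with congestion $C$, then $\sum_{a,b}D(a,b)\Pr[e\in\pi_{ab}]\le O(\log n)\,C\,c(e)$ for every edge $e$.
\end{lemma}

Here $\pi_{aa}$ is the path consisting of $a$ alone. The rule chooses the vertex that is most likely to lie on the route between two random sources.

\begin{algorithm}[H]
\textbf{Input:} a supply vector $\supp$ with distribution $\mu$\\
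\textbf{Output:} a target $v\in V$
\begin{algorithmic}[1]
\For{each $x\in V$}
\State Let $p(x)=\sum_{a,b\in V}\mu(a)\mu(b)\Pr[x\in\pi_{ab}]$
\EndFor
\State Output a vertex $v$ that maximizes $p$
\end{algorithmic}
\caption{A deterministic uninformed rule.}\label{alg:det}
\end{algorithm}

\begin{theorem}\label{thm:twupper}
On networks of treewidth $\omega$, Algorithm \ref{alg:det} has ratio $O(\omega\log n)$.
\end{theorem}
\begin{proof}
The first two steps concern a single commodity. Draw $a$ and $b$ independently from $\mu$, and then draw $\pi=\pi_{ab}$. Let $F(e)=m\Pr[e\in\pi]$.

\textbf{Step 1:} $p(v)\ge\frac1{2(\omega+1)}$.

Delete the vertices given by Lemma \ref{le:tw}(1). The probability that $a$ and $b$ lie in one remaining component is $\sum_U\mu(U)^2\le1/2$. In every other case, $\pi$ contains a deleted vertex. So some deleted vertex $x$ has $p(x)\ge\frac1{2(\omega+1)}$.

\textbf{Step 2:} some flow satisfying $\supp\circ v$ carries at most $4(\omega+1)F(e)$ on each edge $e$.

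Draw $(a,b,\pi)$ conditioned on $v\in\pi$. Send the supply of each source $a'$ to $b$ along a fresh path $\pi_{a'b}$. Then send all $m$ units from $b$ to $v$ along $\pi$. Conditioning multiplies the probability of any event by at most $1/p(v)$. In particular, each vertex $x$ is drawn as $b$ with probability at most $\mu(x)/p(v)$. Hence each of the two stages puts expected load at most $F(e)/p(v)$ on $e$. By Step 1, the expectation of this random flow is as required.

\textbf{Step 3:} summing over the commodities.

Consider the demands $D(a,b)=\sum_im_i\mu_i(a)\mu_i(b)$. They can be routed with congestion $2\OPT$. Indeed, decompose the optimum flow of commodity $i$ by sources, and route its share of $D(a,b)$ from $a$ to its optimum target and from there to $b$. This uses the optimum flow at most twice. By Lemma \ref{le:racke}, $\sum_iF_i(e)\le O(\log n)\OPT\,c(e)$, where $F_i$ is the function $F$ of commodity $i$. Step 2 now gives the theorem.
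\end{proof}

\section{Conclusion}
We studied how well the commodities of LoMuF can locate their targets without seeing each other. On undirected networks, the best worst-case ratio is linear in $n$ for deterministic rules, about $\sqrt n$ for randomized rules, and about $\log n$ for randomized rules that are told the optimum congestion. The last two estimates, and the estimate in terms of treewidth, are not tight in their lower-order factors. We mention three open questions.
\begin{enumerate}
\item Where does the ratio of informed rules lie between $\log n/\log\log n$ and $\log n\log\log n$? The factor $\log\log n$ in the upper bound enters only through Lemma \ref{le:split}. Anand \cite{Anand} recently removed such a factor from other applications of region growing, but we do not know how to do so for links.
\item Can the logarithmic factors in Theorem \ref{thm:sqrtupper} be removed? In Theorem \ref{thm:twupper} some dependence on $n$ is necessary, by Theorem \ref{thm:online}.
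\item Which minor-closed classes of graphs admit oblivious rules of constant ratio under all capacities? Trees do \cite{LPW}, while series-parallel graphs do not.
\end{enumerate}

\end{document}
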